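\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the Symmetrized Pearson Test for Normality of a Long Autoregression: the Critical Order is $n^{9/10}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

We study a stationary AR($p$) model with unknown mean, fitted by least squares to $n$ observations. The order and the coefficients may depend on $n$, and $p\le n^{1-\delta}$. We ask how large $p$ may be before Boldin's symmetrized Pearson test for normality loses its level. For every sequence of uniformly stable models, the test is asymptotically exact if and only if $p=o(n^{9/10})$. For $p\asymp n^{9/10}$ its null distribution is asymptotically noncentral chi-square with an explicit parameter. For larger $p$ it rejects Gaussian data with probability tending to one. The cause is a boundary layer: about $p$ residuals at each end of the sample have a variance deficit of order $(p/n)^2$, whose profile we compute. After deleting $o(n)$ residuals at the ends, the test has the correct level and the classical local power for all $p\le n^{1-\delta}$. These results follow from a stochastic expansion of the symmetrized residual empirical distribution function, which also covers local alternatives and bounded outliers of intensity $\gamma n^{-1/2}$.

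{\bf Key words:} long autoregression, residuals, empirical distribution function, Pearson's chi-square test, normality, local alternatives, outliers, diagram formula.

{\bf 2020 Mathematics Subject Classification:} Primary 62G10; secondary 62M10, 62G30.

\section{Introduction}

Let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{model}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\qquad t\in\mathbb Z.
\end{equation}
The innovations $\e_t$ are i.i.d. with mean zero, finite variance and distribution function (d.f.) $G$. None of $G$, $\nu$, $\beta_1,\dots,\beta_p$ is known. The data follow a local form of the contamination scheme of \cite{MY}:
\begin{equation}\label{obs}
y_t=v_t+z_t\xi_t,\qquad t=1-p,\dots,n.
\end{equation}
Here the $z_t$ are Bernoulli variables with mean $\gamma_n=\min(1,\gamma n^{-1/2})$, the outliers $\xi_t$ have distribution $\Pi$, and all $\e_t,z_t,\xi_t$ are independent. The hypothesis is
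$$\bm H_\Phi\colon\ G(x)=\Phi(x/\theta_0)\ \text{ for some }\theta_0>0,$$
where $\Phi$ is the standard normal d.f., with density $\varphi$. The local alternatives are
$$
\bm H_{1n}(\rho)\colon\ G(x)=(1-\rho_n)\Phi(x/\theta_0)+\rho_nH(x),\qquad \rho_n=\min(1,\rho n^{-1/2}).
$$

For fixed $p$, Boldin \cite{B1} proposed a Pearson test of $\bm H_\Phi$ based on the residuals, and in \cite{B2} he found its power under $\bm H_{1n}(\rho)$. The test is protected twice against estimation error. Its cells are symmetric about zero, which cancels a small shift of the residuals. Its scale is estimated from the cell counts themselves, which absorbs a common change in their variance. For fixed $p$ the fit changes that variance too little to matter. It is therefore natural to ask how much estimation the test can really bear: \emph{how many coefficients can be fitted before it breaks down?}

Expansions of the residual empirical d.f. (r.e.d.f.) for fixed $p$ go back to \cite{B0}; see \cite{B3} for the scheme (\ref{model})--(\ref{obs}). The closest work on a growing order is that of Lee and Wei \cite{LW}, where $p$ grows slowly enough for the estimation of the coefficients to be negligible. Results of this kind cannot go beyond $p=o(n^{1/2})$, because the fit multiplies the residual variance by about $1-p/n$. For regression with a nonrandom design, Chen and Lockhart \cite{CL} obtain the classical limit when $p^3\ln^2p=o(n)$, and Mammen \cite{Ma} shows that a bias dominates the r.e.d.f. when $p^2/n\to\infty$. With a nonrandom design and Gaussian errors, least squares residuals are exactly Gaussian. In an autoregression they are not, since the design is built from the errors. We know of no limit theorem for a goodness-of-fit test based on the r.e.d.f. of an autoregression with $p\ge n^{1/2}$.

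We show that the critical order is $n^{9/10}$. The residuals turn out to behave like independent normal variables with slightly unequal variances. A fraction of order $p/n$ of them, at the two ends of the sample, have a variance deficit of order $(p/n)^2$. The pooled residuals therefore have excess kurtosis of order $(p/n)^5$, and this equals $n^{-1/2}$ at $p=n^{9/10}$. Deleting the end residuals removes the effect for all $p\le n^{1-\delta}$.

The main case is $\rho=\gamma=0$. We also treat $\rho,\gamma>0$, under stronger tail conditions on $H$ and $\Pi$ than in \cite{B2}. Arbitrary outliers, which would call for a robust fit, and orders proportional to $n$ are not covered.

Section 2 contains the definitions and results, chiefly Theorems 2.1 and 2.2. The proofs are in Section 3.

\section{Main results}

\subsection{Stochastic expansion of the r.e.d.f.}

The order $p\ge1$ and the coefficients may depend on $n$. The quantities $\theta_0,\rho,\gamma,H,\Pi$ are fixed. Put
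$$a(z)=1-\beta_1z-\dots-\beta_pz^p,\qquad \kappa=p/n .$$

{\bf Condition (i).} For some constants $\delta\in(0,1/2]$ and $K$, we have $p\le n^{1-\delta}$, $\sum_j|\beta_j|\le K$, and $|a(z)|\ge1/K$ for $|z|\le1$.

{\bf Condition (ii).} $H$ has mean zero and a density $h(x)\le C\exp(-cx^2/\theta_0^2)$ with $c>1/4$.

{\bf Condition (iii).} $\Pi$ has bounded support.

\smallskip
Condition (i) holds for an \emph{overfitted} model, that is, a fixed stable autoregression padded with zero coefficients. It also holds for genuinely long models, for example whenever $\sum|\beta_j|\le c<1$. Conditions (ii) and (iii) are not needed when $\rho=\gamma=0$.

Let $\hat\e_1,\dots,\hat\e_n$ be the residuals of the least squares regression of $y_t$ on $1,y_{t-1},\dots,y_{t-p}$, $t=1,\dots,n$. We use the residuals with $t\in T$, where $T$ is either the \emph{full} set $\{1,\dots,n\}$ or the \emph{trimmed} set
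$$\{L+1,\dots,n-L\},\qquad p\ln^2n\le L=o(n).$$
In both cases the fit uses all the data. With $N=|T|$, the r.e.d.f. and its symmetrization are
$$\hat G_n(x)=N^{-1}\sum_{t\in T}I(\hat\e_t\le x),\qquad \hat S_n(x)=\frac{\hat G_n(x)+1-\hat G_n(-x)}2 .$$
Define $G_n$ and $S_n$ in the same way from the $\e_t$. As in \cite{B2}, put $G_0(x)=\Phi(x/\theta_0)$, $\beta_0=-1$, and
$$\Delta_0(x)=\sum_{j=0}^p[\E G_0(x+\beta_j\xi_1)-G_0(x)],\qquad \Delta_S(x)=\frac{\Delta_0(x)-\Delta_0(-x)}2 .$$

The boundary layer is described by two power series:
$$B(z)=\frac{z^pa(1/z)}{a(z)}=\sum_{k\ge0}b_kz^k,\qquad -\frac{za'(z)}{a(z)}=\sum_{k\ge1}\tau_kz^k .$$
Thus $B$ is the all-pass filter of the model, and the $\tau_k$ are the power sums of its characteristic roots. Set
\begin{equation}\label{w}
\pi_k=\sum_{j\ge k}b_j^2,\qquad w(t)=\sum_{k\ge t}\big[(2k-1)\pi_k-\tau_k^2\big],\qquad J_n=\frac2{p^5}\sum_{t\ge1}w(t)^2 .
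\end{equation}
If all $\beta_j=0$, then $w(t)=(p^2-(t-1)^2)_+$. Lemma 3.1 shows that under Condition (i)
\begin{equation}\label{J}
16/15\le J_n\le C(K),
\end{equation}
and that $J_n\to16/15$ for an overfitted model with $p\to\infty$.

\begin{Th}
Let $\bm H_{1n}(\rho)$ and Conditions (i)--(iii) hold. There are nonrandom numbers $\sigma_t=\sigma_{tn}$ and $s_n\to1$, not depending on $\theta_0,\rho,\gamma,H,\Pi$, with the following properties.

(a) For either choice of $T$ and every $x$,
$$n^{1/2}\Big[\hat S_n(x)-S_n(x)-\frac1N\sum_{t\in T}\big(G_0(x/\sigma_t)-G_0(x)\big)\Big]=\gamma\Delta_S(x)+o_P(1).$$

(b) Uniformly in $1\le t\le n$,
$$\sigma_t^2=s_n^2-\frac{w(t)+w(n+1-t)}{n^2}+O\big((\kappa^3+\kappa/n)\ln^Cn\big).$$

(c) Uniformly over the trimmed set, $\sigma_t^2=s_n^2+O(1/n)$.
\end{Th}

Put $\theta_n^2=\theta_0^2N^{-1}\sum_{t\in T}\sigma_t^2$, so that $\theta_n\to\theta_0$. Let
$$\psi(x)=\tfrac18(3x-x^3)\varphi(x),\qquad
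\Lambda_n=\begin{cases}J_n\,p^5n^{-9/2}&\text{for the full set,}\\ 0&\text{for the trimmed set.}\end{cases}$$

\begin{Cor}
Under the conditions of Theorem 2.1,
$$n^{1/2}\big[\hat S_n(x)-S_n(x)-\Phi(x/\theta_n)+\Phi(x/\theta_0)\big]=\gamma\Delta_S(x)+\Lambda_n\psi(x/\theta_0)+o_P(1+\Lambda_n).$$
\end{Cor}

\subsection{The symmetrized Pearson test for $\bm H_\Phi$}

We recall the test of \cite{B1,B2}. Fix $m>2$ and $0=x_0<x_1<\dots<x_m=\infty$. The $j$th cell is $(-x_j,-x_{j-1}]\cup(x_{j-1},x_j]$. Let $\hat\nu_j$ count the residuals with $t\in T$ in this cell, and let $p_j(\theta)$ be its probability under $\Phi(\cdot/\theta)$. Let $\hat\theta_n$ be a consistent root of
\begin{equation}\label{root}
\sum_j\hat\nu_jp_j'(\theta)/p_j(\theta)=0,
\end{equation}
for instance a maximizer of $\sum_j\hat\nu_j\ln p_j(\theta)$. The test rejects $\bm H_\Phi$ when
\begin{equation}\label{test}
\hat\chi_n^2=\sum_{j=1}^m\frac{(\hat\nu_j-Np_j(\hat\theta_n))^2}{Np_j(\hat\theta_n)}
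\end{equation}
exceeds the $(1-\alpha)$-quantile of the chi-square law with $m-2$ degrees of freedom, $0<\alpha<1$.

Let $\bm p(\theta)=(p_j(\theta))_j$, $\bm p_0=\bm p(\theta_0)$ and $\bm P_0=\operatorname{diag}\bm p_0$. Let $\bm\alpha_0$ be the unit vector in the direction of $\bm P_0^{-1/2}\bm p'(\theta_0)$, and let
$$\bm A_0=(\bm I-\bm\alpha_0\bm\alpha_0^T)\bm P_0^{-1/2}.$$
Let $\bm p_H$ be the vector of cell probabilities under $H$. The vectors $\bm\delta_n(\Pi)$ and $\bm\psi$ have components
$$2[\Delta_S(x_j)-\Delta_S(x_{j-1})]\qquad\text{and}\qquad 2[\psi(x_j/\theta_0)-\psi(x_{j-1}/\theta_0)].$$
Write $F_{m-2}(x,\lambda^2)$ for the noncentral chi-square d.f.

\begin{Th}
Let $\bm H_{1n}(\rho)$ and Conditions (i)--(iii) hold.

(a) If $T$ is trimmed, or if $T$ is full and $p=O(n^{9/10})$, then
$$\sup_x\big|\Prob(\hat\chi_n^2\le x)-F_{m-2}(x,\lambda_n^2)\big|\to0,$$
where
$$\lambda_n^2=\big|\bm A_0[\rho(\bm p_H-\bm p_0)+\gamma\bm\delta_n(\Pi)+\Lambda_n\bm\psi]\big|^2 .$$
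Moreover, $\bm A_0\bm\psi\ne\bm0$ for every choice of the cells.

(b) If $T$ is full and $p/n^{9/10}\to\infty$, then $\hat\chi_n^2\to\infty$ in probability.
\end{Th}

Take $\rho=\gamma=0$, use (\ref{J}), and pass to subsequences. This answers the question of the Introduction.

\begin{Cor}
Let $\bm H_\Phi$ and Condition (i) hold, and let $\gamma=0$. The rejection probability of the test (\ref{test}) with all residuals tends to $\alpha$ if and only if $p=o(n^{9/10})$. That of the trimmed test always tends to $\alpha$.
\end{Cor}

Neither the coefficients nor the cells can move this threshold. For an overfitted Gaussian model with $p\sim cn^{9/10}$, the limiting noncentrality is $(16c^5/15)^2|\bm A_0\bm\psi|^2$. When $\Lambda_n\to0$, the formula for $\lambda_n^2$ reduces to the one found in \cite{B2} for fixed $p$. Thus the trimmed test loses no local power by fitting $n^{1-\delta}$ coefficients.

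\section{Proofs}

By equivariance we take $\theta_0=1$ and $\nu=0$. In Sections 3.1--3.4 the $\e_t$ are standard normal and there are no outliers. Constants $c,C>0$ may change from line to line. We write $X\lesssim Y$ for $|X|\le C(\ln n)^CY$. Since $\kappa\le n^{-\delta}$, any positive power of $\kappa$ absorbs these logarithms.

We use two standard facts about centered jointly Gaussian variables \cite{Ja,PT}.

\emph{The diagram formula.} The expectation of a product is the sum, over all pairings of the factors, of the products of covariances. Centering a product of two factors removes the pairings that pair them with each other. A joint cumulant of several products is the sum over the pairings that connect these products.

\emph{Hypercontractivity.} For polynomials of bounded degree, $\|\cdot\|_j\le C_j\|\cdot\|_2$ for every $j$.

\subsection{The space of regressors}

Identify $f\in\ell^2(\mathbb Z)$ with $\sum f(k)z^k$. Let $\bm e_k$ be the standard basis and $U\bm e_k=\bm e_{k+1}$. The linear span of $v_{t-1},\dots,v_{t-p}$ consists of the variables $\sum_kf(k)\e_{t-k}$ with $f$ in
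$$\mathcal M=\operatorname{span}\{z^j/a(z):1\le j\le p\}.$$
Choose a real orthonormal basis $f_1,\dots,f_p$ of $\mathcal M$, and let $\bm x_t$ have components $x_{ti}=\sum_kf_i(k)\e_{t-k}$. Let $R$ be the orthogonal projection onto $\mathcal M$. Its entries $R(k,l)=\sum_if_i(k)f_i(l)$ vanish unless $k,l\ge1$.

The function $B$ is a Blaschke product of degree $p$. By the standard description of its model space \cite[Ch.~5]{GMR}, $\mathcal M=zH^2\ominus zBH^2$, where $H^2$ is the Hardy space, and
\begin{equation}\label{ker}
\mathcal K(z,z'):=\sum_if_i(z)\overline{f_i(z')}=z\bar z'\,\frac{1-B(z)\overline{B(z')}}{1-z\bar z'} .
\end{equation}
Such kernels are used for variance calculations in system identification \cite{NH}. Put $\tau_0=p$ and $\tau_{-k}=\tau_k$.

\begin{Lem}
(a) For $k\ge1$, $\pi_k\le Ce^{-ck/p}$, while $\sum_{j\ge k}\tau_j^2$ and $|w(k)|$ are at most $Cp^2e^{-ck/p}$.

(b) $|\mathcal K(z,z')|\le C\min(p,|z-z'|^{-1})$ for $|z|=|z'|=1$.

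(c) $\tr(RU^j)=\tau_j$ for all $j$. For $k\ge1$ and $j\ge0$,
$$R(k,k)=\pi_k,\qquad RU^jR\bm e_k=R\bm e_{k+j},\qquad \sum_{l\ge1}R(k,l)\tau_l=\tau_k .$$

(d) The bounds (\ref{J}) hold, and $J_n\to16/15$ for an overfitted model with $p\to\infty$.
\end{Lem}

\begin{proof}
(a) We have $|a'|\le eKp$ for $|z|\le1+1/p$. Hence on some disc $|z|\le1+c/p$ we have $|a|\ge1/(2K)$, $|B|\le C$ and $|za'/a|\le Cp$. Apply Parseval's identity on its boundary.

(b) On the unit circle $|B|=1$ and
\begin{equation}\label{diag}
\mathcal K(z,z)=zB'(z)/B(z)=\sum_{k\in\mathbb Z}\tau_kz^k .
\end{equation}
So $|B'|\le Cp$ there, and (b) follows from (\ref{ker}).

(c) The trace is a Fourier coefficient of (\ref{diag}). The functions $z^jB$, $j\ge1$, form an orthonormal basis of $zBH^2$, so $R(k,k)=1-\sum_{j<k}b_j^2=\pi_k$. The next identity holds because $\bm e_k-R\bm e_k$ lies in the $U$-invariant space $zBH^2$. The last one says that $za'/a\in\mathcal M$.

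(d) The upper bound follows from (a). By (\ref{diag}) and Parseval's identity,
$$\sum_{k\ge1}(2k-1)\pi_k=\sum_jj^2b_j^2=p^2+2\sum_{k\ge1}\tau_k^2 .$$
Since $\pi_k\le1$, this gives $w(t)\ge p^2-(t-1)^2$. Hence $J_n\ge2\int_0^1(1-u^2)^2du=16/15$.

In an overfitted model, $B$ is $z^{p-p_*}$ times a fixed Blaschke product of degree $p_*$, and the $\tau_k$, $k\ge1$, do not depend on $p$. So $w(t)/p^2\to(1-u^2)_+$ as $t/p\to u$. Dominated convergence, justified by (a), completes the proof.
\end{proof}

\subsection{Polynomial approximation of the residuals}

With sums over $s=1,\dots,n$, put
$$\Gamma=\frac1n\sum_s(\bm x_s\bm x_s^T-\bm I),\quad \bm g=\frac1n\sum_s\bm x_s\e_s,\quad \bar{\bm x}=\frac1n\sum_s\bm x_s,\quad\bar\e=\frac1n\sum_s\e_s .$$
Let $W_0(t)=\e_t$ and $W_k(t)=\bm x_t^T\Gamma^{k-1}\bm g$ for $k\ge1$. Fix $M=\lceil12/\delta\rceil$ and define
$$Z_t=\sum_{k=1}^M(-1)^kW_k(t),\qquad X_t=\e_t+Z_t,\qquad \sigma_t^2=\E X_t^2,\qquad s_n=\sigma_{\lfloor n/2\rfloor}.$$
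The $W_k(t)$ are odd polynomials in Gaussian variables, so their joint cumulants of odd order vanish. Writing $[\,\cdot\,]$ for centering, we have
$$W_k(t)=n^{-k}\sum_{s_1,\dots,s_k}\ \sum_{i_1,\dots,i_k}x_{ti_1}[x_{s_1i_1}x_{s_1i_2}][x_{s_2i_2}x_{s_2i_3}]\cdots[x_{s_ki_k}\e_{s_k}].$$

We now attach a graph to each pairing. Call the $2k+1$ Gaussian factors \emph{legs}, and call the first of them \emph{external}. Join the two legs in each bracket by a \emph{time edge}. Join the two legs that share an index $i_j$ by an \emph{index edge}. A pairing of the legs of $W_{k_1}(t_1),\dots,W_{k_r}(t_r)$ then defines a graph whose vertices are the pairs. With $V=\sum k_j$, it has $V+r/2$ vertices and $V$ edges of each kind. The joint cumulant is the sum of the values of the connected graphs, which we call \emph{diagrams}. Throughout, $r$ and the $k_j$ are bounded.

The time edges alone split the vertices into $r/2$ \emph{chains} and some number $\ell$ of cycles. Each chain joins two external legs, and has length zero if these legs are paired with each other. Because of the centering, each cycle has at least two edges. Call $q=V-\ell$ the \emph{order} of the diagram. The $V$ index edges must connect $\ell+r/2$ components, so
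\begin{equation}\label{q}
q\ge V/2,\qquad q\ge r/2-1 .
\end{equation}
The next lemma is a graph estimate of a type familiar for Toeplitz forms; compare \cite{AB}.

\begin{Lem}
(a) A diagram of order $q$ is $\lesssim\kappa^{\,q+1-r/2}n^{1-r/2}$. In particular, joint cumulants of order $r$ are $\lesssim n^{1-r/2}$.

(b) The matrices $(\E Z_tZ_s)$ and $(\E Z_t\e_s)$ have operator norm $\lesssim\kappa$. In particular, $\sigma_t^2-1\lesssim\kappa$.

(c) For fixed $k\ge1$, $\E\tr\Gamma^{2k}\lesssim p\kappa^k$ and $\E(\bm x_t^T\Gamma^{k-1}\bar{\bm x})^2\lesssim\kappa^k$.
\end{Lem}

\begin{proof}
Write each covariance as a spectral integral over the circle, with normalized Lebesgue measure. Each vertex then carries a frequency $\omega$, and its two legs carry $\omega$ and $-\omega$. A leg $x_{si}$ with frequency $\lambda$ contributes $e^{\mathrm is\lambda}f_i(e^{-\mathrm i\lambda})$, and a leg $\e_s$ contributes $e^{\mathrm is\lambda}$.

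Now sum over times and indices. Consider an edge whose legs have frequencies $\lambda,\lambda'$, and let $|\lambda+\lambda'|$ denote the distance from $\lambda+\lambda'$ to $2\pi\mathbb Z$.
\begin{itemize}
\item A time edge yields the factor $D_n(\lambda+\lambda')$, where $D_n(\lambda)=n^{-1}\sum_se^{\mathrm is\lambda}$. Its modulus is at most $1$ and has integral $\lesssim1/n$.
\item An index edge yields a value of $\mathcal K$, bounded by $C\min(p,|\lambda+\lambda'|^{-1})$. This majorant is at most $Cp$ and has integral $\lesssim1$.
\end{itemize}
The only other factors are the $e^{\mathrm it_j\lambda}$ of the external legs.

(a) Choose a spanning tree with $q$ time edges and $\ell+r/2-1$ index edges. Bound all other edges by their maxima; $q+1-r/2$ of them are index edges. Then integrate along the tree, from the leaves to an arbitrary root. The result is $\lesssim n^{-q}p^{\,q+1-r/2}$.

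(b) Let $c,c'$ be unit vectors. In $\sum c_tc_s'\E W_k(t)W_l(s)$ the external factors become Fourier transforms $\hat c(\lambda)\hat c'(\lambda')$. Their product is at most $|\hat c(\lambda)|^2+|\hat c'(\lambda')|^2$ in modulus. For each of these two terms, root the tree at the corresponding vertex and use Parseval's identity there. The bound is $\kappa^q$, and $q\ge1$ when $k+l\ge1$.

(c) The graphs for the trace are connected, have $V=2k$, and have no chains. The tree has $q\ge k$ time edges and $\ell-1$ index edges, which gives $n^{-q}p^{q+1}$. For the second bound, regard the constant $1$ in $\bar{\bm x}=n^{-1}\sum\bm x_s\cdot1$ as a leg. The two such legs form a vertex whose frequency is fixed at zero. Root the tree there and argue as in (a), with $r=2$ and $V=2k$.
\end{proof}

\begin{Lem}
We have $\|\Gamma\|+|\bar{\bm x}|=o_P(1)$ and $\max_t|\hat\e_t-X_t+\bar\e|=o_P(n^{-1/2})$.
\end{Lem}

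\begin{proof}
By Lemma 3.2(c) with $k>2/\delta$, $\|\Gamma\|\le n^{-\delta/4}$ with probability tending to one. Also $\E|\bm g|^2=\kappa$, $\max_t|\bm x_t|=O_P(n)$, and
$$\E|\bar{\bm x}|^2=\int|D_n(\omega)|^2\mathcal K(e^{\mathrm i\omega},e^{\mathrm i\omega})\le C\kappa .$$
Regress $\e_t$ and $1$ on $\bm x_t$. The residuals are $\tilde\e_t$ and $1-h_t$, where
$$\tilde\e_t=\e_t-\bm x_t^T(\bm I+\Gamma)^{-1}\bm g,\qquad h_t=\bm x_t^T(\bm I+\Gamma)^{-1}\bar{\bm x}.$$
Keeping $M$ terms of the Neumann series changes each of them by $O_P(n^{-2})$, uniformly in $t$. Hence $\max|\tilde\e_t-X_t|=O_P(n^{-2})$. By Lemma 3.2(c), hypercontractivity and a union bound, $\max|h_t|=o_P(1)$. Adding the intercept to the regression gives
$$\hat\e_t=\tilde\e_t-(1-h_t)\frac{\sum_s\tilde\e_s}{\sum_s(1-h_s)} .$$
Finally, $\sum_sZ_s=o_P(n^{1/2})$ by Lemma 3.2(b).
\end{proof}

\subsection{The boundary layer: proof of Theorem 2.1(b),(c)}

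We have $\sigma_t^2=\sum_{k,l\le M}(-1)^{k+l}\E W_k(t)W_l(t)$. Each diagram here has one chain.

\emph{Proof of (c).} By Lemma 3.1, legs at times $s\neq s'$ have covariance at most
$$\Big(\sum_{k\ge|s-s'|}\pi_k\Big)^{1/2}\le Cp^{1/2}e^{-c|s-s'|/p}$$
in modulus. The chain starts and ends at time $t$ and has length at most $2M$. Let the times on the chain range over $\mathbb Z$ instead of $\{1,\dots,n\}$. If $t$ is in the trimmed set, this changes the diagram by at most $n^Ce^{-cL/p}=O(1/n)$. By stationarity, the modified sum does not depend on $t$. This proves (c).

\emph{Proof of (b), step 1: reduction to order two.} Diagrams whose chain has length zero do not depend on $t$. The terms with $V=1$ do not depend on $t$ either, since $\E W_1(t)\e_t=\kappa$. Diagrams of order at least three are $\lesssim\kappa^3$. Two types remain, both of order two:
\begin{itemize}
\item $V=2$, with a chain of length two;
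\item $V=3$, with a chain of length one and a cycle of length two.
\end{itemize}

\emph{Step 2: reduction to oriented pairings.} Let $Q_s=(\e_{s-i}\e_{s-j})_{i,j\ge0}$ and $\bar Q=n^{-1}\sum_s(Q_s-\bm I)$. Then
\begin{equation}\label{chain}
W_l(t)W_k(t)=\bm e_0^T(\bar QR)^l\,Q_t\,(R\bar Q)^k\bm e_0 .
\end{equation}
Each of the $V+1$ random matrices has a row leg and a column leg. Call a pairing \emph{oriented} if every pair consists of a row leg and a column leg. As for random Toeplitz matrices \cite{BDJ}, the other pairings are of smaller order.

To see this, choose the signs of the vertex frequencies so that each tree edge joins legs of opposite signs. Suppose that every other edge does so too. Then the signs alternate along $W_l$ and along $W_k$. Each of these has an odd number of legs, and all the signs sum to zero, so the two external legs have opposite signs. Thus the signs alternate along the whole of (\ref{chain}), and the pairing is oriented.

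So in a non-oriented diagram some edge outside the tree has argument $\pm(\omega+\omega')$, where $\omega,\omega'$ are the frequencies of its vertices. Take as variables the root frequency $\omega_0$ and the increments along the tree. This argument is then $\pm2\omega_0$ plus a combination of increments. Integrating first over $\omega_0$ replaces the maximum of that edge's majorant by its integral. Hence non-oriented diagrams of order two are $\lesssim\kappa^2/p=\kappa/n$.

\emph{Step 3: the oriented pairings.} Number the random matrices in (\ref{chain}) from the left, and let $s_1,s_2,\dots$ be their times. An oriented pairing is a permutation: it sends $u$ to $u'$ when the column leg of matrix $u$ is paired with the row leg of matrix $u'$. If $j_u$ and $i_{u'}$ are the indices of these legs, the covariance is $I(s_u-j_u=s_{u'}-i_{u'})$.

For fixed times, we sum $\prod_uR(j_u,i_{u+1})$ under these constraints, with $i_1=j_{V+1}=0$. Five permutations occur, and Lemma 3.1(c) evaluates the sums:
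$$
\begin{array}{l|l|l}
\text{pairing}&\text{times}&\text{sum}\\ \hline
(123)&s_1=s_3,\ j=s_2-s_1&\tr(RU^j)\tr(RU^{-j})=\tau_j^2\\
(132)&k=s_2-s_3,\ l=s_2-s_1&\langle U^lR\bm e_k,U^kR\bm e_l\rangle=\pi_{\max(k,l)}\\
(12)(34)&k=s_2-s_1,\ l=s_3-s_4&\tau_kR(k,l)\tau_l\\
(13)(24)&k=s_3-s_1,\ l=s_2-s_4&\langle RU^kR\bm e_l,RU^lR\bm e_k\rangle=\pi_{k+l}\\
(14)(23)&s_1=s_4,\ j=s_3-s_2&\tr(RU^j)\tr(R^2U^{-j})=\tau_j^2
\end{array}
$$
A sum is zero unless the stated equality of times holds, or unless $k,l\ge1$, as applicable.

The matrix $Q_t$ may stand in any position. Its time is $t$, and the other times run over $1,\dots,n$. In the last three rows, the transposition that does not involve $Q_t$ is the cycle. Summing over the two times of the cycle gives its lag $j$ the weight $n(1-|j|/n)_+$.

We replace this weight by $n$. The resulting error in $\sigma_t^2$ is $O(\kappa^3)$. Indeed, in the three rows it is at most $Cn^{-3}$ times
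$$\Big(\sum\tau_k^2\Big)^{1/2}\Big(\sum k^2\tau_k^2\Big)^{1/2},\qquad \sum k^2\pi_k,\qquad \sum|k|\tau_k^2,$$
respectively, where the first bound uses $\|R\|=1$. All three are $O(p^3)$ by Lemma 3.1(a).

Put $I_j=I(1\le t+j\le n)$. Sum over the positions of $Q_t$, include the sign $(-1)^V$, and use $\sum_lR(k,l)\tau_l=\tau_k$. The five rows contribute to $n^2\sigma_t^2$, in order,
$$3\sum_jI_j\tau_j^2,\qquad \sum_{k,l\ge1}\pi_{\max(k,l)}(I_{-k}I_{-l}+2I_kI_{k-l}),$$
$$-2\sum_{j\ne0}I_j\tau_j^2,\qquad-2\sum_{j\ne0}I_j\sum_{k>|j|}\pi_k,\qquad-2\sum_j(I_j+1)\tau_j^2 .$$

\emph{Step 4: the two ends.} Subtract from the total its value for $I_j\equiv1$, which does not depend on $t$. Let $t'=n+1-t$. For $k\ge1$, $I_{-k}=0$ means $k\ge t$, and $I_k=0$ means $k\ge t'$. For $1\le l\le n$,
$$1-I_kI_{k-l}=I(k\ge t')+I(l-k\ge t).$$
Using this identity for $l>n$ as well costs $O(1)$, by Lemma 3.1(a). The terms involving $t$ add up to
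$$\sum_{k\ge t}\big[\tau_k^2+2(k-t)\pi_k-(2k-1)\pi_k-2(k-t)\pi_k\big]=-w(t).$$
The terms involving $t'$ add up to
$$\sum_{k\ge t'}\big[\tau_k^2+2(k-t')\pi_k-2k\pi_k-2(k-t')\pi_k\big]=-w(t')+O(p).$$
Thus $\sigma_t^2+n^{-2}[w(t)+w(t')]$ is constant in $t$, up to an error $\lesssim\kappa^3+\kappa/n$. Taking $t=\lfloor n/2\rfloor$ identifies the constant with $s_n^2$. \qed

\subsection{The empirical d.f. of the approximations}

\begin{Lem}
Let $s\ne t$, $X\in\{\e_t,X_t\}$ and $X'\in\{\e_s,X_s\}$. Let $\Sigma$ be the covariance matrix of $(X,X')$, let $k_{ij}$ be its cumulants, and let $\Phi_\Sigma$ be the centered normal d.f. with covariance $\Sigma$. Uniformly in $s,t,x,x'$,
$$\Prob(X\le x,X'\le x')=\Big(1+\sum_{i+j=4}\frac{k_{ij}}{i!\,j!}\partial_x^i\partial_{x'}^j\Big)\Phi_\Sigma(x,x')+O(n^{-3/2}).$$
\end{Lem}

\begin{proof}
For $u\in\mathbb R^2$ write $u_1X+u_2X'=Y_0+Y_1$, where $Y_0=u_1\e_t+u_2\e_s$. By Lemma 3.2(b) and hypercontractivity, $\|\Sigma-\bm I\|\lesssim\kappa$ and $\|Y_1\|_j\lesssim\kappa^{1/2}|u|$ for each $j$. Put $f(\lambda)=\E e^{\mathrm i(Y_0+\lambda Y_1)}$ for real $\lambda$, so that $f(1)$ is the characteristic function of $(X,X')$ at $u$. Let $A$ be a large fixed integer.

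\emph{The range $|u|\le n^{\delta/8}$.} Here $f(1)$ differs by $O(n^{-A\delta/8})$ from the value of the Taylor polynomial of $f$ of degree $A-1$ at zero. The Taylor coefficients of $\ln f$ are $c_0=-|u|^2/2$ and
$$c_l=\sum_{j\ge0}\frac{\mathrm i^{l+j}}{l!\,j!}\cum(\underbrace{Y_1,\dots,Y_1}_l,\underbrace{Y_0,\dots,Y_0}_j),\qquad l\ge1 .$$
These sums are finite and exact, because each ratio $\E[Y_1^ke^{\mathrm i\mu Y_0}]/\E e^{\mathrm i\mu Y_0}$ is a polynomial in $\mu$ of degree at most $(2M+1)k$. By Lemma 3.2, a term with $l+j=2$ is $\lesssim\kappa|u|^2$, and a term with $l+j=r\ge4$ is $\lesssim n^{1-r/2}|u|^r$.

It follows that the entire function $g(\lambda)=\exp\sum_{l<A}c_l\lambda^l$ is bounded on the circle $|\lambda|=n^{\delta/8}$. It has the same Taylor polynomial as $f$. Cauchy's estimates give $f(1)=g(1)+O(n^{-A\delta/8})$, that is,
$$f(1)=e^{-u^T\Sigma u/2}\Big[1+\sum_{i+j=4}\frac{k_{ij}u_1^iu_2^j}{i!\,j!}+O\Big(\frac{(1+|u|)^C\ln^Cn}{n^2}\Big)\Big]+O(n^{-A\delta/8}).$$

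\emph{The range $|u|>n^{\delta/8}$.} The variable $\zeta=Y_0/|u|$ is standard normal. The variable $Y=Y_1/|u|$ is a polynomial in $\zeta$ with coefficients independent of $\zeta$. Differentiation in $\zeta$ is bounded in $L^2$ on polynomials of bounded degree. So all derivatives of $Y$ in $\zeta$ have $L^j$-norms $\lesssim\kappa^{1/2}$.

Insert in $f(1)=\E e^{\mathrm i|u|(\zeta+Y)}$ a smooth cutoff that equals $1$ for $|\partial_\zeta Y|\le1/4$ and $0$ for $|\partial_\zeta Y|\ge1/2$. This costs $O(n^{-A})$. On the support of the cutoff, $\partial_\zeta(\zeta+Y)\ge1/2$. Integrating by parts $A$ times in $\zeta$ gives $|f(1)|\le C(|u|^{-A}+n^{-A})$.

\emph{Inversion.} Add to $(X,X')$ an independent normal vector with covariance $n^{-4}\bm I$. For large $A$, Fourier inversion shows that the density of the sum differs from the density of the stated expansion by $\lesssim n^{-2}$, uniformly. Integrate this bound over the square $[-n^{1/10},n^{1/10}]^2$. Outside the square both measures have total variation $O(n^{-2})$, since all moments are bounded.

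Finally, the added vector exceeds $n^{-7/4}$ in norm with probability $O(n^{-2})$, and the expansion is uniformly Lipschitz in $(x,x')$. So the added vector can be removed.
\end{proof}

\begin{Lem}
For either choice of $T$,
$$\sup_x\E\Big(\sum_{t\in T}\big[I(X_t\le x)-I(\e_t\le x)-\Phi(x/\sigma_t)+\Phi(x)\big]\Big)^2=o(n).$$
\end{Lem}

\begin{proof}
By Lemma 3.4 with $x'\to\infty$, each summand has mean $\lesssim1/n$. Each has variance $o(1)$, uniformly, because $\E Z_t^2\lesssim\kappa$. It remains to sum the covariances over $s\ne t$. We do so separately for each of the four choices of $(X,X')$ in Lemma 3.4.

Let $r_{ts}=\E XX'$. Let $c_t$ and $c_s'$ be the values at $x$ of the centered normal densities with the variances of $X$ and $X'$. Expanding in $r_{ts}$ in Lemma 3.4, we get
\begin{multline*}
\Cov\big(I(X\le x),I(X'\le x)\big)=c_tc_s'r_{ts}\\
+O\big(r_{ts}^2+|r_{ts}|n^{-1}\ln^Cn+|k_{31}|+|k_{22}|+|k_{13}|+n^{-3/2}\big).
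\end{multline*}
By Lemma 3.2(b), the matrix $(r_{ts})$ with zero diagonal has operator norm $\lesssim\kappa$. Hence each of the three terms containing $r_{ts}$ has sum $\lesssim\kappa n$.

In the mixed cumulants $k_{31},k_{22},k_{13}$, diagrams of order at least two are $\lesssim\kappa/n$, so their sum over $s,t$ is also $\lesssim\kappa n$. A diagram of order one has $V\le2$ by (\ref{q}). Connectedness forbids pairing two factors $W_0$ with each other, which leaves two possibilities:
\begin{itemize}
\item there is one factor $W_1$, and its legs are paired with three factors $W_0$;
\item there are two factors $W_1$, their brackets form a cycle, and their external legs are paired with two factors $W_0$.
\end{itemize}
In both cases the value is $0$ or $\pm n^{-1}R(k,l)$. Here $k\in\{0,\pm(t-s)\}$ is the lag between the external leg of a $W_1$ and its partner. Since $R(k,l)=0$ for $k\le0$, the value is at most $n^{-1}\pi_{|t-s|}^{1/2}$ in modulus. Its sum over $s\ne t$ is $O(p)=o(n)$.
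\end{proof}

\subsection{Proof of Theorem 2.1(a)}

We return to $\bm H_{1n}(\rho)$ with outliers. Let $\eta_t=z_t\xi_t$ for $1-p\le t\le n$, and $\eta_t=0$ otherwise. Put
$$\zeta_t=-\sum_{j=0}^p\beta_j\eta_{t-j}.$$
Then $y_t$ is the causal solution of (\ref{model}) driven by $\e_t+\zeta_t$. Let $\e_t^*=\e_t+\zeta_t$ for $-n<t\le n$. For $t\le-n$, let the $\e_t^*$ be new independent standard normal variables.

\emph{Step 1: the law of $\{\e_t^*\}$ is contiguous to that of standard Gaussian white noise.} It suffices to bound the second moment of the likelihood ratio. Let $g_n=(1-\rho_n)\varphi+\rho_nh$, and let primes denote an independent copy of the outliers. The second moment is
$$\E\prod_{-n<t\le n}\Psi(\zeta_t,\zeta_t'),\qquad \Psi(b,b')=\int\frac{g_n(x-b)g_n(x-b')}{\varphi(x)}\,dx .$$
By Conditions (i) and (iii), $|\zeta_t|\le C$ and $\sum|\zeta_t|\le C\sum z_s$. For bounded $b,b'$, Condition (ii) gives
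$$\mu(b):=\int h(x)e^{bx-b^2/2}dx=1+O(|b|),$$
and therefore
\begin{align*}
\Psi(b,b')&=e^{bb'}\big[(1-\rho_n)^2+\rho_n(1-\rho_n)(\mu(b)+\mu(b'))\big]+O(\rho_n^2)\\
&\le\exp\big(bb'+C\rho_n(|b|+|b'|)+C\rho_n^2\big).
\end{align*}
Let $n'=\sum z_s'$. We have $\sum\zeta_t\zeta_t'\le\sum z_su_s$, where $u_s=C\sum_j|\beta_j||\zeta'_{s+j}|$. These numbers satisfy $u_s\le C$ and $\sum u_s\le Cn'$. Averaging first over the $z_s$ bounds the second moment by $C\,\E\exp(Cn^{-1/2}n')$, which is $O(1)$.

Consequently, the statements in probability proved above for Gaussian innovations hold for quantities built from $\{\e_t^*\}$. We mark such quantities with a star.

\emph{Step 2: expansion of $\hat G_n$.} Let $y_t^*$ be the causal solution driven by $\e_t^*$. The coefficients of $1/a$ are $O(e^{-ck/p})$, so $\max_{1-p\le t\le n}|y_t-y_t^*|=O_P(n^{-A})$ for every $A$.

The covariance matrix of $p$ consecutive values of the Gaussian autoregression has eigenvalues at least $(K+1)^{-2}$. By Lemma 3.3, the normalized Gram matrix of the starred regression therefore has an inverse of norm $O_P(1)$. Also $\max|y_t^*|=O_P(n)$. Hence the two regressions have the same residuals up to $o_P(1/n)$, and Lemma 3.3 gives
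\begin{equation}\label{app}
\max_t|\hat\e_t-X_t^*+\bar\e^*|=o_P(n^{-1/2}),\qquad \bar\e^*=O_P(n^{-1/2}).
\end{equation}

Put $m_n(x)=N^{-1}\sum_{t\in T}[\Phi(x/\sigma_t)-\Phi(x)]$. For each fixed $u$,
$$\frac1N\sum_{t\in T}I(X_t^*\le x+un^{-1/2})=G_n^*(x)+m_n(x)+\varphi(x)un^{-1/2}+o_P(n^{-1/2}).$$
In the Gaussian case this follows from Lemma 3.5, the bound $\max|\sigma_t-1|\to0$, and Chebyshev's inequality for the increment of $G_n^*$. Step 1 carries it over to the present case. By monotonicity it holds uniformly for bounded $u$. Together with (\ref{app}), this yields
\begin{equation}\label{exp}
\hat G_n(x)=G_n^*(x)+m_n(x)+\varphi(x)\bar\e^*+o_P(n^{-1/2}).
\end{equation}

\emph{Step 3: the shift due to the outliers.} Given the outliers, $N[G_n^*(x)-G_n(x)]$ is a sum of independent terms. Its conditional variance is at most $C\sum|\zeta_t|=O_P(n^{1/2})$. Its conditional mean is
$$\sum_{t\in T}g(-\zeta_t)+O_P(1),\qquad g(b)=\Phi(x+b)-\Phi(x).$$
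Since $|g(b+b')-g(b)-g(b')|\le C|bb'|$, replacing $g(-\zeta_t)$ by $\sum_jg(\beta_j\eta_{t-j})$ costs $O(n\gamma_n^2)=O(1)$ in $L^1$. The resulting sum has mean $N\gamma_n\Delta_0(x)$. Grouped by $s=t-j$, it consists of independent terms bounded by $Cz_s$, so its variance is $O(n^{1/2})$. Therefore
$$n^{1/2}[G_n^*(x)-G_n(x)]=\gamma\Delta_0(x)+o_P(1).$$
Substitute this in (\ref{exp}) and symmetrize. The term $\varphi(x)\bar\e^*$ is even in $x$ and cancels, while $m_n$ is odd and remains. \qed

\subsection{Proofs of Corollary 2.1 and Theorem 2.2}

\begin{proof}[Proof of Corollary 2.1]
For the trimmed set, use Theorem 2.1(a),(c). For the full set, expand $v\mapsto\Phi(x/\sqrt v)$ about $v=\theta_n^2$. The linear term averages to zero, and half the second derivative at $v=1$ is $\psi(x)$. Thus
$$\frac1n\sum_t\Phi(x/\sigma_t)-\Phi(x/\theta_n)=(\psi(x)+o(1))\,\frac1n\sum_t(\sigma_t^2-\theta_n^2)^2 .$$
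By Lemma 3.1(a),(d), the numbers $n^{-2}[w(t)+w(n+1-t)]$ have average $O(\kappa^3)$ and mean square $J_n\kappa^5(1+o(1))$. So Theorem 2.1(b) gives
$$\frac1n\sum_t(\sigma_t^2-\theta_n^2)^2=J_n\kappa^5(1+o(1))+o(1/n).$$
Since $n^{1/2}J_n\kappa^5=\Lambda_n$, the claim follows from Theorem 2.1(a).
\end{proof}

\begin{proof}[Proof of Theorem 2.2]
Let $\bm d=(\hat\nu_j/N)_j-\bm p(\theta_n)$. We have $\hat\nu_j/N=2[\hat S_n(x_j)-\hat S_n(x_{j-1})]$. Corollary 2.1 and the central limit theorem for the cell counts of the $\e_t$ give
\begin{equation}\label{d}
N^{1/2}\bm d=\bm Y_n+\rho(\bm p_H-\bm p_0)+\gamma\bm\delta_n(\Pi)+\Lambda_n\bm\psi+o_P(1+\Lambda_n),
\end{equation}
where $\bm Y_n\Rightarrow\mathcal N(\bm0,\bm P_0-\bm p_0\bm p_0^T)$. The vectors $\bm\delta_n(\Pi)$ are bounded by Conditions (i) and (iii). In particular, $\bm d=o_P(1)$.

Since $\sum_jp_j'(\theta)=0$, equation (\ref{root}) can be written as
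$$\sum_j\big(\hat\nu_j/N-p_j(\theta)\big)p_j'(\theta)/p_j(\theta)=0 .$$
Linearize it about $\theta_n$, which tends to $\theta_0$. This gives
$$\bm P_0^{-1/2}[\bm p(\hat\theta_n)-\bm p(\theta_n)]=\bm\alpha_0\bm\alpha_0^T\bm P_0^{-1/2}\bm d+o_P(|\bm d|),$$
and hence
\begin{equation}\label{fin}
\hat\chi_n^2=N|\bm A_0\bm d|^2+o_P(N|\bm d|^2).
\end{equation}
The vector $\bm A_0\bm Y_n$ is asymptotically standard normal on the $(m-2)$-dimensional space orthogonal to $\bm\alpha_0$ and $\bm P_0^{-1/2}\bm p_0$. Each nonrandom vector in (\ref{d}) has components summing to zero, so $\bm A_0$ maps it into the same space. When $\Lambda_n$ is bounded, the approximation in (a) follows by passing to convergent subsequences.

Suppose that $\bm A_0\bm\psi=\bm0$. Then $\bm\psi$ is proportional to $\bm p'(\theta_0)$. Taking partial sums of the components, we find that $\psi(x_j)/(x_j\varphi(x_j))=(3-x_j^2)/8$ is the same for $j=1,\dots,m-1$. This is impossible for $m>2$, which completes (a).

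Under the conditions of (b), $\Lambda_n\to\infty$ by (\ref{J}). Then (\ref{d}) and (\ref{fin}) give $\hat\chi_n^2/\Lambda_n^2\to|\bm A_0\bm\psi|^2>0$ in probability.
\end{proof}

\end{document}
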